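# The Exact Price of Imperfect Features for Gradient Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

The perfect-features theorem (Tosatto et al., 2022) states that linear features representing the action values of every policy in a parametric class also represent their gradients. Features are rarely exact, and the theorem does not say what happens when they have error $\epsilon$. In this paper, we determine the answer for softmax actors with $n_p$ parameters and discount $\gamma$. The worst-case error of the best linear gradient critic is

$$\frac{\epsilon\log(1/\epsilon)\,\sqrt{\min\{n_p,\log(1/\epsilon)\}}}{\arccos\gamma}$$

up to absolute constants, and the constant tends to one when $n_p=o(\log(1/\epsilon))$. Hence no bound linear in $\epsilon$ exists, yet the error stops growing with the size of the actor. We prove that no estimator using off-policy transitions avoids this loss, and that a linear combination of value critics at shifted parameters attains it. The temporal-difference gradient critic does not attain it, since it can square the approximation factor of the value critic.

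## 1. Introduction

A gradient critic predicts the derivative of the action values with respect to the policy parameters. Tosatto et al. (2022) learn it by temporal differences (TD), which yields an off-policy policy gradient without reweighting states. The critic has one output per parameter, so one might expect it to need far richer features than the value critic. Their Theorem 2 shows otherwise: if the features represent the values of all policies in the class, the TD gradient critic is exact. Ni et al. (2022) obtain a similar implication from Bellman completeness.

For inexact features, existing guarantees need a separate hypothesis on the gradient. Theorem 1 of Tosatto et al. contains the projection error of the gradient critic as a free term. Kallus and Uehara (2020) assume rates for gradient nuisance estimates. Bai et al. (2025) differentiate a policy-conditioned critic under a gradient compatibility assumption. For gradients with respect to actions, Saglam and Kalogerias (2024) stress that accurate values need not give accurate derivatives.

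Value estimation is better understood. Kolter (2011) bounds the off-policy TD error by a multiple of the projection error, and Mou et al. (2020) and Amortila et al. (2023) identify the optimal multiples. These bounds are linear in the projection error and concern a single policy.

In this work, we find how much accuracy is lost in passing from values to gradients. The loss is not linear, and we determine its joint dependence on the accuracy, the discount and the number of parameters. The upper bound is a reduction that turns any value estimator into a gradient critic. The lower bound uses MDPs that only take majority votes of the agent's actions. We show that these reproduce any band-limited function of small enough total variation, at exactly the exponential scale the upper bound permits. To our knowledge, neither bound was known, even for one parameter.

## 2. The Issue of Imperfect Features

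We consider a finite MDP with rewards $|r|\le1$ and discount $\gamma\in[1/2,1)$. Let

$$H=\frac1{1-\gamma},\qquad \eta=\arccos\gamma,\qquad\text{so that}\quad \sqrt{2/H}\le\eta\le\pi/\sqrt{2H}.$$

The actor is

$$\pi_\theta(a|s)\propto\exp\big(o(s,a)+\theta^\top\psi(s,a)\big),\qquad \theta\in\mathbb R^{n_p},\quad|\psi(s,a)|\le1,\tag{1}$$

where $|\cdot|$ is the Euclidean norm and the offsets $o$ are arbitrary. This includes the last layer of a softmax network. Changing the offsets lets us place the target policy at $\theta=0$. Its score $u=\nabla_\theta\log\pi_\theta|_{\theta=0}$ satisfies $|u|\le2$.

Let $P_\theta$ be the transition matrix on state-action pairs. The normalized action values and the gradient critic are

$$Q_\theta=(1-\gamma)\sum_{t\ge0}(\gamma P_\theta)^tr,\qquad \Gamma=\nabla_\theta Q_\theta|_{\theta=0}=\gamma P_0(uQ_0+\Gamma).$$

Data are independent transitions $(S,A,R,S')$ with $(S,A)\sim\zeta$. For scalar or vector functions, $\|f\|^2=\mathbb E_\zeta|f(S,A)|^2$.

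**Linear Critics.** The critic features are linearly independent on the support of $\zeta$, and $\Psi$ is the orthogonal projection onto their span. The TD fixed points solve

$$\hat Q_\theta=\Psi\big((1-\gamma)r+\gamma P_\theta\hat Q_\theta\big),\qquad\hat\Gamma_{TD}=\gamma\Psi P_0\big(u\hat Q_0+\hat\Gamma_{TD}\big).$$

When they are unique, $\hat\Gamma_{TD}=\nabla_\theta\hat Q_\theta|_{\theta=0}$ (Tosatto et al., 2022, Lemma 2).

**Almost Perfect Features.** We call the features *$\epsilon$-perfect* if $\|Q_\theta-\Psi Q_\theta\|\le\epsilon$ for every $\theta$. The perfect-features theorem concerns $\epsilon=0$.

For $\epsilon>0$, some structure such as (1) is needed. Take one state, actions $a=\pm1$, reward $a/2$, uniform $\zeta$ and the single feature $a$. Let $\pi_\theta(+1)=\frac12+\epsilon\sin(\theta/\epsilon)$ with $\epsilon\le1/4$. The score is at most $4$ and the feature is $\epsilon$-perfect, but $\|\Gamma-\Psi\Gamma\|=\gamma$.

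**The Rate.** With $L=\log(1/\epsilon)$, define

$$W(\epsilon)=\frac{\epsilon L\sqrt{\min\{n_p,L\}}}{\eta}.$$

The letters $c,C$ denote positive absolute constants, and the argument of $W$ is always below a small absolute constant. We use two abbreviations:

- $W^+$ denotes a quantity that is at most $CW$, and at most $(1+o(1))W$ as $n_p/L\to0$.
- $W^-$ denotes a quantity that is at least $cW$, and at least $(1-o(1))W$ as $n_p/L\to0$.

The $o(1)$ terms are uniform in all other parameters, including $\gamma$.

## 3. A Gradient Critic from Shifted Value Critics

In this section, we recover $\Gamma$ from values alone. The starting point is that values extend to complex parameters.

**Lemma 1 (Analytic Values).** *For a unit vector $v$, every entry of $z\mapsto Q_{zv}$ is holomorphic on $|\mathrm{Im}\,z|<\eta$. For $0<\tau<1$, it is bounded by $1/\tau$ on $|\mathrm{Im}\,z|\le(1-\tau)\eta$.*

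*Proof.* Let $y=(1-\tau)\eta$. The terms of the softmax denominator have arguments in $[-y,y]$, so its modulus is at least $\cos y$ times the sum of their moduli. The rows of $P_{zv}$ therefore have absolute sum at most $1/\cos y$. By concavity, $\cos y-\gamma\ge\tau(1-\gamma)$. The series defining $Q_{zv}$ thus converges uniformly and is bounded by $(1-\gamma)/(1-\gamma/\cos y)\le1/\tau$. ∎

We differentiate with the classical interpolation formula of M. Riesz and Boas (see Boas, 1954, Chapter 11), keeping its remainder. Such formulas are used as parameter-shift rules for quantum circuits (Wierichs et al., 2022; Theis, 2023). For $j\in\mathbb Z$, let

$$t_j=(j+\tfrac12)\pi,\qquad w_j=(-1)^j/t_j^2,\qquad\text{so that}\quad\textstyle\sum_j|w_j|=1.$$

**Lemma 2 (Shift Rule).** *Let $f$ be holomorphic near the strip $|\mathrm{Im}\,z|\le y$ and bounded by $M$ on it. For every $k>0$,*

$$\Big|f'(0)-k\sum_jw_jf(t_j/k)\Big|\le\frac{M}{y\sinh(ky)}.$$

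*Proof.* Integrate $f(z)/(2\pi i\,z^2\cos kz)$ around the rectangle $|\mathrm{Re}\,z|\le\pi N/k$, $|\mathrm{Im}\,z|\le y$, for integers $N\to\infty$. The poles contribute $f'(0)$ and the terms $-kw_jf(t_j/k)$. On the vertical sides $|\cos kz|\ge1$, so their contribution vanishes. On the horizontal sides $|\cos kz|\ge\sinh ky$, and $\int(x^2+y^2)^{-1}dx=\pi/y$. ∎

Let $\tilde Q_\theta$ be value estimates of accuracy $\delta$, and let $L=\log(1/\delta)$. If $n_p\le L$, we shift one coordinate at a time:

$$\tilde\Gamma_i=k\sum_jw_j\,\tilde Q_{t_je_i/k},\qquad k=\frac{L+\log L}{(1-1/L)\eta}.\tag{2}$$

If $n_p>L$, we shift along $g\sim\mathcal N(0,I_{n_p})$, as in Gaussian smoothing (Nesterov and Spokoiny, 2017):

$$\tilde\Gamma=\frac{2m}\rho\sum_jw_j\,\mathbb E_g\big[g\,\tilde Q_{\xi_jg}\big],\qquad m=\lceil4L\rceil,\quad\rho=\frac1{40\sqrt{Hm}},\quad\xi_j=\frac\rho2\sin\frac{t_j}m.\tag{3}$$

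We call $\tilde\Gamma$ the *shift critic*.

**Theorem 1 (Gradients from Values).** *Let $\tilde Q_\theta$ be any measurable, possibly random, family with $\mathbb E\|\tilde Q_\theta-Q_\theta\|^2\le\delta^2$ for each $\theta$. Then*

$$\big(\mathbb E\|\tilde\Gamma-\Gamma\|^2\big)^{1/2}\le W^+(\delta).$$

The proof is in Appendix A.1.

**Remark:** The value estimates may be nonlinear and may share data. No function class for $\Gamma$ is required, and the error is at most $C\sqrt H\,\delta\log^{3/2}(1/\delta)$ however large the actor is.

## 4. Unavoidable Bias Under Approximate Realizability

We now show that Theorem 1 cannot be improved. The main step is a converse to Lemma 1. Let $\mathcal B_k$ be the space of real integrable functions on $\mathbb R$ whose Fourier transform vanishes outside $[-k,k]$. A *gadget* is a finite two-action MDP with an actor (1) and an entry state-action pair of reward zero. Its value is $Q_\theta$ at that pair.

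**Lemma 3 (Majority Gadgets).** *Let $G\in\mathcal B_k$ satisfy $\|G'\|_1\le e^{-k\eta}/8$. Let $(v,\lambda)\in\mathbb R^d\times\mathbb R$ be random with $|v|,|\lambda|\le1$, and put $F^*(\theta)=\mathbb E[\lambda\,G(v^\top\theta)]$. There are gadgets whose value $F$ makes*

$$\sup_{\theta\in\mathbb R^d}|F(\theta)-F^*(\theta)|+|\nabla F(0)-\nabla F^*(0)|$$

*arbitrarily small.*

Thus a value of amplitude $\epsilon$ can oscillate at frequency about $\log(1/\epsilon)/\eta$. To obtain the factor $\sqrt{n_p}$, we need a bounded vector field that oscillates at this frequency in all directions at once.

**Lemma 4 (A Radial Field).** *For $d\ge1$ and $0<\tau\le1/2$, there are $G_0\in\mathcal B_1$ and a random $v\in\mathbb R^d$ with $|v|\le1$ such that*

$$\mathbb E\big[v\,G_0(v^\top\theta)\big]=f(|\theta|)\frac\theta{|\theta|},\qquad\|G_0'\|_1\le(C_0/\tau)^d.$$

*Here $C_0$ is absolute, and $f$ is odd and entire, with $f'(0)=1-\tau$ and $|f|\le1$ on $\mathbb R$.*

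The cost $(C_0/\tau)^d$ is affordable until $d$ reaches order $\log(1/\epsilon)$. This is where the dependence on $n_p$ stops.

**Theorem 2 (Almost Perfect Features).** *If the features are $\epsilon$-perfect, then*

$$\|\Gamma-\Psi\Gamma\|\le W^+(\epsilon).$$

*For every $\gamma$, $n_p$ and $\epsilon$, some two-action MDP with $\epsilon$-perfect features has $\|\Gamma-\Psi\Gamma\|\ge W^-(\epsilon)$.*

One might hope to escape this loss by giving the gradient critic its own features. The next theorem rules this out. For $K>1$, let $\mathcal C(\epsilon,K)$ contain the instances with $\epsilon$-perfect features whose TD value critic is unique and satisfies

$$\|\hat Q_\theta-Q_\theta\|\le K\|Q_\theta-\Psi Q_\theta\|\qquad\text{for every }\theta.$$

**Theorem 3 (Optimal Bias).** *On $\mathcal C(\epsilon,K)$, the shift critic built from the fixed points $\hat Q_\theta$ has error at most $W^+(K\epsilon)$. Conversely, for every $\gamma,n_p,\epsilon,K$, every sample size $n$ and every estimator $\check\Gamma$, some instance in $\mathcal C(\epsilon,K)$ has*

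$$\big(\mathbb E\|\check\Gamma-\Gamma\|^2\big)^{1/2}\ge W^-(K\epsilon).$$

*The hard instances have two actions, known rewards and a known $\zeta$ of full support. Their number of features does not depend on $n$.*

The two lemmas are proved in Appendices A.2 and A.3, and the two theorems in Appendix A.4. The number of states in the hard instances grows with $n$. This is necessary, since a fixed, fully covered MDP can eventually be learned exactly.

**Remark:** The policy gradient itself also pays a logarithm. Let $J(\theta)$ be the normalized return from a start distribution, and suppose it is known to within $\delta$ for every $\theta$. Lemma 1 holds for $J$ with bound $2/\tau$, so Lemma 2 gives every directional derivative to within $C\delta\log(1/\delta)/\eta$. Any vector consistent with all these estimates is within twice that distance of $\nabla J(0)$. Appendix A.4, with $d=1$ and start state $x_1$, gives a lower bound of the same order.

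## 5. The Bias of the TD Gradient Critic

It remains to compare the TD gradient critic with this optimum. We use the hypotheses of Theorem 1 of Tosatto et al. (2022). The chain $P_0$ is irreducible with stationary distribution $\mu$, and $\kappa^2=\max(\mu/\zeta)/\min(\mu/\zeta)$ is finite. Moreover, Kolter's condition holds: $\|\Psi P_0f\|\le\|f\|$ for all $f$ in the span of the features.

**Theorem 4 (A Squared Approximation Factor).** *Under these hypotheses, with $K_0=1+\gamma\kappa H$, $\epsilon$-perfect features give*

$$\|\hat\Gamma_{TD}-\Gamma\|\le K_0W^+(\epsilon)+2K_0^2\epsilon.$$

*For every $\kappa\ge14$ and $\epsilon\le1/(2\kappa H)$, there is an instance satisfying these hypotheses, with four states, two $\epsilon$-perfect features and $n_p=1$, such that $\Gamma=0$ and*

$$\sup_\theta\|\hat Q_\theta-Q_\theta\|\le\kappa H\epsilon,\qquad\|\hat\Gamma_{TD}-\Gamma\|\ge c\,\kappa^2H^2\epsilon.$$

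The proof is in Appendix A.5. The upper bound has no free gradient term and is bounded uniformly in $n_p$. The example shows that the order $\kappa^2H^2$, which the proof of Tosatto et al. reaches, cannot be lowered for their estimator.

**Remark:** Fix $\delta=\kappa H\epsilon$ in the example and let $\kappa\to\infty$. The error of the TD gradient critic diverges. The shift critic, built from the same value critics, keeps error at most $W^+(\delta)$. Its advantage relies on value critics that are accurate away from the target, which the TD bound does not require.

## 6. Conclusion and Future Work

Features that are good for the values of a softmax class are good for its gradient critic, at the price $W(\epsilon)$. This price is superlinear in $\epsilon$, grows as the square root of the horizon, and saturates in the number of parameters. No estimator based on independent transitions avoids it, and differentiating the TD fixed point can cost much more.

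Three questions remain open. We have not found the leading constant when $n_p$ is at least of order $\log(1/\epsilon)$. The lower bound of Theorem 3 does not cover whole trajectories, although Theorem 2 is independent of the data model. Finally, we have not studied the cost of computing the average in (3).

## A. Supplement to the Theoretical Analysis

We first prove the upper bound, then build the hard instances, and finally analyze TD. We use three standard facts.

- **Bernstein's inequality** (Boas, 1954, Chapter 11). Differentiation $D$ maps $\mathcal B_k$ to itself, and $\|DG\|_1\le k\|G\|_1$.
- **Pinelis's inequality** (Pinelis, 1994, Theorem 3.5). A sum $Z$ of $n$ Euclidean martingale differences of norm at most $2$ satisfies $\Pr(|Z|\ge t)\le2e^{-t^2/(8n)}$. Integrating gives $\mathbb Ee^{|Z|^2/(16n)}\le3$.
- **A uniform law of large numbers** (van der Vaart and Wellner, 1996, Sections 2.4 and 2.6). Compose a finite-dimensional space of functions with a fixed bounded, continuous, monotone function, and multiply by a fixed bounded function. The resulting class is VC-subgraph, and empirical means converge uniformly over it.

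### A.1 Error of the Shift Critic

*Proof of Theorem 1.* **Few parameters.** Apply Lemmas 1 and 2 along $e_i$, with $\tau=1/L$, $y=(1-1/L)\eta$ and $M=L$. Since $\sinh ky\ge e^{ky}/3=L/(3\delta)$, the remainder is at most $3\delta/y$. Replacing $Q$ by $\tilde Q$ adds root mean square error at most $k\delta$. Summing squares over coordinates bounds the error of (2) by

$$\frac{\sqrt{n_p}\,\delta\,(L+\log L+3)}{(1-1/L)\eta}.$$

This proves the theorem for $n_p\le L$, including the constant.

**Many parameters.** Define

$$\mathcal Ef=f'(0)-\frac{2m}\rho\sum_jw_jf(\xi_j).$$

This functional vanishes on every polynomial $p$ of degree at most $m$. Indeed, apply Lemma 2 to $p(\frac\rho2\sin z)$ with $k=m$ and let $y\to\infty$. If $f$ is holomorphic near $|z|\le\rho$, subtracting its Taylor polynomial and using Cauchy's estimates gives

$$|\mathcal Ef|\le\frac{2m}\rho\,2^{-m}\sup_{|z|\le\rho}|f(z)|.\tag{4}$$

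Fix a pair $x$, and let $b(g)=\mathcal E[t\mapsto Q_{tg}(x)]$. We will prove

$$\big(\mathbb E_g\,b(g)^2\big)^{1/2}\le C\,\frac m\rho\,e^{-m/4}.\tag{5}$$

**A likelihood ratio.** Run $\pi_0$ from $(S_0,A_0)=x$, independently of $g$. Stop at an independent time $N$ with $\Pr(N=n)=(1-\gamma)\gamma^n$. Put

$$X_{sa}=g^\top u(s,a),\qquad M_s(z)=\sum_a\pi_0(a|s)e^{zX_{sa}},\qquad Z=\sum_{i=1}^Nu(S_i,A_i).$$

Then

$$Q_{tg}(x)=\mathbb E\big[r(S_N,A_N)\Lambda(t)\mid g\big],\qquad\Lambda(z)=\frac{e^{zg^\top Z}}{\prod_{i=1}^NM_{S_i}(z)}.$$

Given $N=n$, this expectation is a finite sum whose derivative in $t$ has modulus at most $2n|g|$. We may therefore differentiate termwise, and $b(g)=\mathbb E[r(S_N,A_N)\,\mathcal E\Lambda\mid g]$.

Scores have mean zero. Hence $\Lambda'(0)=g^\top Z$, and Jensen's inequality gives $0\le\Lambda(t)\le e^{tg^\top Z}$ for real $t$. For $1\le n\le Hm$ we have $8\rho^2\le1/(16n)$. Integrating over $g$ and applying Pinelis's inequality gives

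$$\mathbb E\big[\mathbf 1_{N\le Hm}\,e^{4\rho|g^\top Z|}\big]\le2\,\mathbb E\big[\mathbf 1_{N\le Hm}\,e^{8\rho^2|Z|^2}\big]\le6.\tag{6}$$

The same inequality gives $\mathbb E(g^\top Z)^4\le C\,\mathbb EN^2\le CH^2$. Also, $\mathbb Ee^{N/(2H)}\le2$, because $\gamma e^{1/(2H)}\le\sqrt\gamma$.

**A good event.** Let $Y_s=\sum_a\pi_0(a|s)X_{sa}^2e^{\rho|X_{sa}|}$, so that $|M_s(z)-1|\le\rho^2Y_s$ for $|z|\le\rho$. Each $X_{sa}$ is a centered Gaussian of variance at most $4$. By the Minkowski and Cauchy–Schwarz inequalities,

$$(\mathbb E_gY_s^m)^{1/m}\le16m\cdot2^{1/(2m)}e^{4m\rho^2}\le32m.$$

Let $\mathcal G$ be the event that $N\le Hm$ and $\sum_{i=1}^NY_{S_i}^m\le N(32em)^m$. Each condition fails with probability at most $e^{-m}$, the second by Markov's inequality given the trajectory. On $\mathcal G$, the power mean inequality and $N^{1/m}\le2H$ give

$$\rho^2\sum_iY_{S_i}\le\frac N{16H},\qquad\rho^2\max_iY_{S_i}\le\frac18.$$

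Thus $\Lambda$ is holomorphic near $|z|\le\rho$ on this event. Using $(1-t)^{-1}\le e^{2t}$ for $0\le t\le1/2$,

$$\sup_{|z|\le\rho}|\Lambda(z)|\le\exp\Big(\rho|g^\top Z|+\frac N{8H}\Big).$$

By (6) and Cauchy–Schwarz, $\mathbb E[\mathbf 1_{\mathcal G}\sup|\Lambda|^2]\le\sqrt{12}$. By (4), the event $\mathcal G$ contributes at most $C(m/\rho)2^{-m}$ to (5).

**The complement.** By Hölder's inequality, the derivative term contributes at most

$$\Pr(\mathcal G^c)^{1/4}\big(\mathbb E(g^\top Z)^4\big)^{1/4}\le C\sqrt He^{-m/4}.$$

For each term $\Lambda(\xi_j)$, we split $\mathcal G^c$ in two. On $\mathcal G^c\cap\{N\le Hm\}$, its $L^2$ norm is at most $Ce^{-m/4}$, by (6) and Hölder's inequality. On the rest, since $\Lambda(\xi_j)$ is a likelihood ratio,

$$\mathbb E[\mathbf 1_{N>Hm}\Lambda(\xi_j)\mid g]=\Pr(N>Hm)\le e^{-m}.$$

The weights have total mass $2m/\rho\ge\sqrt H$, so (5) follows.

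**Collecting the bounds.** Since $\Gamma(x)=\mathbb E_g[gg^\top\Gamma(x)]$,

$$\tilde\Gamma(x)-\Gamma(x)=\mathbb E_g[g\,h(g)],\qquad h(g)=\frac{2m}\rho\sum_jw_j\big(\tilde Q_{\xi_jg}-Q_{\xi_jg}\big)(x)-b(g).$$

The coordinates of $g$ are orthonormal, so Bessel's inequality gives $|\mathbb E_g[gh]|^2\le\mathbb E_gh^2$. Averaging over $x\sim\zeta$ and over $\tilde Q$, the root mean square error is at most

$$C\frac m\rho\big(\delta+e^{-m/4}\big)\le C\sqrt HL^{3/2}\delta\le CW(\delta).\qquad∎$$

### A.2 Band-Limited Functions as Values

*Proof of Lemma 3.* **One vote.** Fix $v$, an offset $o$, a number $R\in[-1,1]$ and an integer $T\ge1$. After the entry step, the agent takes $2T-1$ actions $a=\pm1$, with probabilities proportional to $e^{a(v^\top\theta-o)}$ and no reward. The state records the time and the sum of these actions. The agent then enters an absorbing state whose reward is $R$ times the majority action. The value at entry is

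$$\gamma^{2T}R\,\mathrm{maj}_T(v^\top\theta-o),\qquad\mathrm{maj}_T(x)=2\Pr\Big(\mathrm{Bin}\big(2T-1,\tfrac{e^x}{2\cosh x}\big)\ge T\Big)-1.$$

The binomial tail has derivative proportional to $(p(1-p))^{T-1}$ in its success probability $p$. Here $dp/dx=2p(1-p)=1/(2\cosh^2x)$. Hence $\mathrm{maj}_T'=2h_T$, where $h_T$ is the probability density proportional to $\cosh^{-2T}$.

**Deconvolution.** We invert convolution with $h_T$ by an infinite product, following Hirschman and Widder (1955). The identity

$$(\cosh^{-q})''=q^2\cosh^{-q}-q(q+1)\cosh^{-q-2}$$

gives $h_{j+1}=(I-D^2/4j^2)h_j$, since both sides are proportional and integrate to one. By Bernstein's inequality,

$$\nu=\prod_{j\ge T}\Big(I-\frac{D^2}{4j^2}\Big)G'$$

converges in $L^1$, with $\|\nu\|_1\le\|G'\|_1\prod_{j\ge T}(1+k^2/4j^2)$.

The densities $h_j$ concentrate at zero, so $h_T*\nu=\lim_jh_j*G'=G'$. In particular, $\int\nu=0$. The function $\frac12\mathrm{maj}_T*\nu$ therefore has derivative $G'$ and vanishes at infinity, which gives

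$$G=\tfrac12\,\mathrm{maj}_T*\nu.$$

**The length of the vote.** Let $T_0=k\cot\eta$ and $T=\lceil T_0/2\rceil+1$. An antiderivative of $\log(1+k^2/t^2)$ is $t\log(1+k^2/t^2)+2k\arctan(t/k)$. Therefore

$$\sum_{j\ge T}\log\Big(1+\frac{k^2}{4j^2}\Big)\le\frac12\int_{T_0}^\infty\log\Big(1+\frac{k^2}{t^2}\Big)dt=k\eta+T_0\log\gamma.$$

Since $2T\le T_0+4$ and $\gamma\ge1/2$,

$$\frac{\|\nu\|_1}{2\gamma^{2T}}\le8e^{k\eta}\|G'\|_1\le1.$$

**A finite mixture.** We may assume $G\ne0$. Draw $o$ with density $|\nu|/\|\nu\|_1$, independently of $(v,\lambda)$, and set $R=\lambda\,\mathrm{sign}(\nu(o))\,\|\nu\|_1/(2\gamma^{2T})$. Then $|R|\le1$ and

$$F^*(\theta)=\mathbb E\big[\gamma^{2T}R\,\mathrm{maj}_T(v^\top\theta-o)\big].$$

As in Barron (1993), sample finitely many independent triples $(R,v,o)$. Let the entry step choose one of the corresponding votes uniformly. As the sample grows, the value converges to $F^*$ uniformly in $\theta$, by the uniform law of large numbers. Its gradient at zero converges by the ordinary law. ∎

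### A.3 The Radial Field

*Proof of Lemma 4.* The construction is Radon inversion in odd dimension; Ongie et al. (2020) use this inversion for neural networks. Let $\ell=\lfloor d/2\rfloor$. Take $V$ uniform on the unit sphere of $\mathbb R^{2\ell+1}$, and let $v$ be its first $d$ coordinates. With $A=(\ell+2)/\tau$, define

$$f(t)=\sin((1-\tau)t)\Big(\frac{\sin(t/A)}{t/A}\Big)^{\ell+2},\qquad G_0=\prod_{j=1}^\ell\frac{tD+2j}{2j-1}\,f.$$

The function $f$ has the stated properties and exponential type one.

The moments of the sphere are

$$\mathbb EV_1^{2q}=\prod_{j=1}^\ell\frac{2j-1}{2q+2j-1}.$$

The operator defining $G_0$ multiplies $t^{2q-1}$ by the reciprocal of this number. Comparing power series gives $\mathbb E[V_1G_0(tV_1)]=f(t)$. By rotational symmetry, $\mathbb E[VG_0(V^\top\theta)]=f(|\theta|)\theta/|\theta|$. Restricting to the first $d$ coordinates gives the identity in the lemma.

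For $0\le i\le\ell$, we have $|t^if(t)|\le A^i\sin^2(t/A)/(t/A)^2$. Thus $\|t^if\|_1\le\pi A\cdot A^i$, and $t^if\in\mathcal B_1$ by the Paley–Wiener theorem.

Suppose now that $t^ih\in\mathcal B_1$ and $\|t^ih\|_1\le BA^i$ for all $i\le l$, where $l\le\ell$. For $i<l$ and $1\le j\le\ell$,

$$t^i(tD+2j)h=D(t^{i+1}h)+(2j-i-1)t^ih.$$

This function lies in $\mathcal B_1$. Its norm is at most $2A\cdot BA^i$, by Bernstein's inequality and $|2j-i-1|\le A$. Applying this step $\ell$ times yields $G_0\in\mathcal B_1$ and

$$\|G_0'\|_1\le\|G_0\|_1\le\frac{\pi A(2A)^\ell}{\ell!}\le\pi A(2/\tau)^\ell e^{\ell+2}\le(C_0/\tau)^{\ell+1}.$$

Finally, $\ell+1\le d$. ∎

### A.4 The Hard Instances

*Proof of Theorems 2 and 3.* **Upper bounds.** Apply Theorem 1 to $\Psi Q_\theta$ with $\delta=\epsilon$. The resulting shift critic lies in the span of the features, which proves the upper bound of Theorem 2. Applying it to $\hat Q_\theta$ with $\delta=K\epsilon$ proves that of Theorem 3.

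**The gadgets.** Put $\delta=K\epsilon$ and $L=\log(1/\delta)$. Choose $\alpha,\beta>0$ with $\alpha+\beta=1/2$ and

$$\chi:=\gamma^2\alpha+\beta=K^2\beta.$$

Then $\chi\ge1/8$. Let $C_1=24C_0$. Take $d\le n_p$ and $0<\tau\le1/2$, to be chosen later, such that

$$k=\frac{L-d\log(C_1/\tau)}\eta>0.$$

Only the first $d$ parameters will affect the actor. With $G_0$ and $v$ from Lemma 4, set

$$G(t)=(1-\tau)\,\delta\sqrt{d/\chi}\;G_0(kt).$$

Then $G\in\mathcal B_k$ and $\|G'\|_1\le3\sqrt d\,\delta(C_0/\tau)^d\le e^{-k\eta}/8$. Apply Lemma 3 with $\lambda=v_i$ for $i=1,\dots,d$. The target functions are the coordinates of the field

$$(1-\tau)\,\delta\sqrt{d/\chi}\;f(k|\theta|)\,\frac{\theta}{|\theta|},$$

whose Jacobian at zero is $(1-\tau)^2\delta k\sqrt{d/\chi}\;I_d$. Sufficiently accurate gadgets therefore have values $F_1,\dots,F_d$ with

$$\sup_\theta\frac\chi d\sum_iF_i(\theta)^2\le\delta^2,\qquad\Delta:=\Big(\frac\chi d\sum_i|\nabla F_i(0)|^2\Big)^{1/2}\ge(1-\tau)^3\sqrt d\,\delta k.\tag{7}$$

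**The MDP.** We hide signs behind many aliased states, a device used in related forms by Mou et al. (2020) and Foster et al. (2022). Include two copies of each gadget, with rewards multiplied by $+1$ and by $-1$. Add states $x_i$ and $y_{i,j,b}$ for $i\le d$, $j\le M$ and $b=\pm1$. At these states, the rewards, offsets and $\psi$ vanish, and both actions have the same effect. Given hidden signs $\sigma_0,\dots,\sigma_M$:

- State $x_i$ moves to $y_{i,j,\sigma_0\sigma_j}$, with $j$ uniform.
- State $y_{i,j,b}$ acts as the entry of the copy of gadget $i$ with sign $b\sigma_j$.

Omitting the irrelevant action,

$$Q_\theta(y_{i,j,b})=b\sigma_jF_i(\theta),\qquad Q_\theta(x_i)=\gamma\sigma_0F_i(\theta).$$

The distribution $\zeta$ spreads masses $\alpha$, $\beta$ and $1/2$ uniformly over the $x$ pairs, the $y$ pairs and the gadget pairs, respectively. For each $i$, all pairs at the states $y_{i,j,b}$ share one indicator feature. Every other pair has its own indicator. The number of features does not depend on $M$.

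**Membership in the class.** The projection averages over blocks, so the projected Bellman operator is a contraction in the maximum norm. Its unique fixed point equals $Q_\theta$ on the gadgets. It is zero on each $y$ block by symmetry in $b$, and hence zero at each $x_i$. Therefore

$$\|Q_\theta-\Psi Q_\theta\|^2=\frac\beta d\sum_iF_i(\theta)^2\le\epsilon^2,\qquad\|\hat Q_\theta-Q_\theta\|^2=\frac{K^2\beta}d\sum_iF_i(\theta)^2.$$

Every choice of signs thus gives an instance of $\mathcal C(\epsilon,K)$. Similarly,

$$\|\Gamma-\Psi\Gamma\|=\Delta/K.\tag{8}$$

**Indistinguishability.** Draw the signs independently and uniformly. Each sample from an $x$ or $y$ state involves one index $j$, which is uniform and independent of the signs. With probability at least $1-n^2/M$, no index occurs twice.

Condition on the sampled pairs and indices, and suppose no index repeats. Each such sample reveals only $\sigma_0\sigma_j$ or only $\sigma_j$, for its own $j$. The remaining samples reveal nothing about the signs. Given the data, $\sigma_0$ and every $\sigma_j$ with an unused index are therefore still uniform.

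For a uniform sign $\sigma$ and fixed vectors $p,q$, we have $\mathbb E|p-\sigma q|^2\ge|q|^2$. Every estimator consequently satisfies

$$\mathbb E\|\check\Gamma-\Gamma\|^2\ge(1-n^2/M)(1-n/M)\,\Delta^2$$

on average over the signs. For large $M$, by (7), some choice of signs gives root mean square error at least

$$(1-\tau)^4\,\frac{\sqrt d\,\delta\,\big(L-d\log(C_1/\tau)\big)}\eta.\tag{9}$$

**Choosing $d$ and $\tau$.** Take $\tau=1/2$ and $d=\min\{n_p,\lfloor L/(2\log2C_1)\rfloor\}$, which is positive for small $\delta$. Then (9) is at least $cW(\delta)$. When $n_p/L\to0$, take instead $d=n_p$ and $\tau=n_p/L$. Then $d\log(C_1/\tau)=o(L)$, and (9) is $(1-o(1))W(\delta)$. This proves Theorem 3. The same choices in (7) and (8), with $K=2$, prove the lower bound of Theorem 2. ∎

### A.5 The TD Fixed Point

*Proof of Theorem 4.* **Upper bound.** We follow the decomposition of Tosatto et al. (2022), measuring the score in the Euclidean norm. The matrix $P_0$ is nonexpansive in $L^2(\mu)$, so changing measure gives $\|P_0f\|\le\kappa\|f\|$. Subtracting the gradient Bellman equations,

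$$\hat\Gamma_{TD}-\Psi\Gamma=\gamma\Psi P_0\Big(u(\hat Q_0-Q_0)+(\hat\Gamma_{TD}-\Psi\Gamma)-(\Gamma-\Psi\Gamma)\Big).$$

Use Kolter's condition on the middle term and the bound $\kappa$ on the other two. Rearranging,

$$\|\hat\Gamma_{TD}-\Gamma\|\le K_0\|\Gamma-\Psi\Gamma\|+2\gamma\kappa H\|\hat Q_0-Q_0\|.$$

The same argument for values gives $\|\hat Q_0-Q_0\|\le K_0\epsilon$. Theorem 2 completes the bound.

**The example.** The states are $s\in\{0,1,2,3\}$. Whatever the action, the state is kept with probability $1/2$ and otherwise redrawn uniformly. Actions are pairs $(a,b)\in\{\pm1\}\times\{0,1\}$, and $\pi_\theta(a,b|s)\propto e^{\theta a}$.

The behavior policy draws $a$ uniformly and, independently, $b=1$ with probability $\beta=1/(1+\kappa^2)$. Let $\zeta$ be its stationary distribution. Then $\max(\mu/\zeta)/\min(\mu/\zeta)=\kappa^2$.

With $i=\sqrt{-1}$, let $z(a,0)=1$ and $z(a,1)=w+i\kappa a$, where $w\in[1,11]$ solves

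$$(1+w)(1+w/\kappa^2)=4(2+w^2/\kappa^2).$$

A solution exists by the intermediate value theorem. The two features are the real and imaginary parts of $i^sz$. They span the functions $f_\omega=\mathrm{Re}(\omega i^sz)$ for $\omega\in\mathbb C$. We have

$$U:=\mathbb E_\zeta|z|^2=(1-\beta)\Big(2+\frac{w^2}{\kappa^2}\Big)\in[1,3],\qquad\|f_\omega\|=|\omega|\sqrt{U/2},$$

$$\mathbb E_\zeta z=(1-\beta)\Big(1+\frac w{\kappa^2}\Big),\qquad\mathbb E_{\pi_\theta}z=\frac{1+w+i\kappa\tanh\theta}2.$$

For any complex function $y(a,b)$, the projection of $\mathrm{Re}(i^sy)$ is $f_\omega$ with $\omega=\mathbb E_\zeta[\bar zy]/U$. Also, $\mathbb E[i^{S'}\mid s]=i^s/2$. By the choice of $w$, the operator $\Psi P_\theta$ therefore multiplies $\omega$ by

$$1+i\lambda\tanh\theta,\qquad\lambda=\frac\kappa{1+w}\ge\frac\kappa{12}.$$

At $\theta=0$ this is the identity, so Kolter's condition holds.

Let $\alpha=\epsilon\sqrt{2/\beta}\in[\kappa\epsilon,2\kappa\epsilon]$ and $r=H\alpha(b-\gamma/4)\,\mathrm{Re}(i^s)$. Then $|r|\le1$. Substituting in the Bellman equation shows that $Q_\theta=\alpha b\,\mathrm{Re}(i^s)$ for every $\theta$. Thus $\Gamma=0$, and the features are $\epsilon$-perfect because $\|Q_\theta\|=\epsilon$.

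The TD fixed point is $\hat Q_\theta=f_{\omega(\theta)}$, where

$$\omega(\theta)=\frac{\alpha B}{U(1-\gamma-i\gamma\lambda\tanh\theta)},\qquad B=(1-\beta)\Big(\frac w{\kappa^2}-\frac\gamma4\Big(1+\frac w{\kappa^2}\Big)\Big).$$

For $\kappa\ge14$ and $\gamma\ge1/2$, we have $1/16\le|B|\le1/3$. It follows that

$$\|\hat Q_\theta-Q_\theta\|\le\epsilon+\frac{\alpha H|B|}{\sqrt{2U}}\le\kappa H\epsilon$$

for every $\theta$, whereas

$$\|\hat\Gamma_{TD}\|=|\omega'(0)|\sqrt{U/2}=\frac{\gamma\lambda\alpha H^2|B|}{\sqrt{2U}}\ge c\,\kappa^2H^2\epsilon.\qquad∎$$
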